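# Nonextensive Fisher entropy of the coupled Langevin model with independent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fisher information entropy $g_q^{(N)}$ that a stationary snapshot of the $N$-unit coupled linear Langevin model carries about a constant input. The units receive independent additive and multiplicative white noise, and the mean-field approximation gives $g_q^{(N)}\propto N$. We treat the model without this approximation, assuming that both noises are present, that the coupling is positive and that the mean is stable. The entropic index then satisfies $1<q<2$. For $q<5/3$ we prove that $g_q^{(N)}$ is of order $N$. For $5/3<q<2$ we prove that it is *not* extensive: $g_q^{(N)}=N^{\nu+o(1)}$ with $\nu=4(2-q)/(3-q)$. In this range the best possible error in estimating the input from a snapshot is $N^{-\nu/2+o(1)}$.

## 1. INTRODUCTION

The Fisher information of $N$ independent, identical units is proportional to $N$. Correlated noise can destroy this proportionality, as has been studied extensively for neuronal ensembles [1,2].

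For nonextensive systems [3] with entropic index $q$, the generalized Fisher entropy for a parameter $I$ is

$$g_q^{(N)}=q\int p(x)\left(\frac{\partial\ln p(x)}{\partial I}\right)^2dx,\qquad x=(x_1,\dots,x_N).\tag{1}$$

A standard example is the Langevin model with multiplicative noise, which produces $q$-Gaussian distributions [4]. Hasegawa [5] considered $N$ globally coupled units of this kind. His mean-field approximation factorizes $p$, so that $g_q^{(N)}=Ng_q^{(1)}$ for every $q$. His later papers [6] obtain other $N$ dependences by building a correlation into the distribution or the noise.

Rigorous results on interacting diffusions agree with extensivity. Della Maestra and Hoffmann [7] proved that the Fisher information per particle converges when whole trajectories are observed and the initial law has all moments. Estimation from frequent discrete observations is treated in [8]. Heidari and Podolskij [9, Remark 3.3] note the lack of general methods for the likelihood analysis of discretely observed particle systems.

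We ask whether the *exact* stationary distribution of the model of [5] has an extensive Fisher entropy for its input. To our knowledge this has not been examined. The answer is negative for $5/3<q<2$, for the following reason. In this range the largest unit exerts a fluctuating force much greater than $N^{-1/2}$ on all the others. A snapshot shows the present value of that force but little of its history, and the history can imitate a change of input. The difficulty is to prove that the other $N-1$ units cannot tell the two apart.

We combine several known ideas: Bismut's integration by parts [10,11], the cavity method [12], expansions in iterated integrals [13], and Norris's lemma in the pathwise form of Hairer and Pillai [14].

Section 2 states and proves the result. Section 3 discusses estimation of the input, and Sec. 4 concludes. Three lemmas are proved in the Appendices.

## 2. Coupled Langevin model

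### 2.1 Adopted model and result

The model is the Stratonovich equation

$$\frac{dx_i}{dt}=-\lambda x_i+\frac{J}{N-1}\sum_{l\ne i}(x_l-x_i)+I+\alpha x_i\xi_i(t)+\beta\xi_i'(t),\tag{2}$$

where all $\xi_i,\xi'_i$ are independent standard white noises. We assume

$$\alpha,\beta,J>0,\qquad\lambda>\alpha^2/2.\tag{3}$$

The last condition says that the mean relaxes. The entropic index of [5] for $N\to\infty$ and the associated tail exponent are

$$q=1+\frac{2\alpha^2}{2\lambda+2J+\alpha^2},\qquad\kappa=\frac{3-q}{q-1}=\frac{2(\lambda+J)}{\alpha^2}>1.$$

**Theorem.** *Assume (3), and let $p$ in Eq. (1) be the stationary density of Eq. (2). The following hold for large $N$, uniformly for $I$ in a bounded interval.*

*(a) If $q<5/3$, then $cN\le g_q^{(N)}\le CN$ with constants $c,C>0$.*

*(b) If $5/3\le q<2$, then*

$$g_q^{(N)}=N^{\nu+o(1)},\qquad\nu=2-\frac2\kappa=\frac{4(2-q)}{3-q}.\tag{4}$$

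Rescaling $t$, $x$ and $I$, we set $\alpha=\beta=1$ in the proofs. Put

$$\gamma=\lambda-\tfrac12,\quad j=\frac J{N-1},\quad\hat J=Nj,\quad\sigma_i=(1+x_i^2)^{1/2},\quad\sigma^2=\sum_i\sigma_i^2.$$

Let $\bar x=N^{-1}\sum_ix_i$, $u=I+\hat J\bar x$ and $u_i=I+j\sum_{l\ne i}x_l$. The Itô form of Eq. (2) is

$$dx_i=[u_i-(\gamma+J)x_i]dt+\sigma_idB_i=[u-(\gamma+\hat J)x_i]dt+\sigma_idB_i.\tag{5}$$

Here $\sigma_idB_i=x_idW_i+dW_i'$, where $W_i,W_i'$ are the integrals of $\xi_i,\xi_i'$, and the $B_i$ are independent Brownian motions. Summing gives

$$d\bar x=(I-\gamma\bar x)dt+N^{-1}\sigma\,d\bar B\tag{6}$$

with a Brownian motion $\bar B$. By Itô's formula, **the drift and volatility of $\ln\sigma$ are bounded uniformly in $N$**.

We write $|\cdot|_r$ for vector norms and $\|\cdot\|_r$ for $L^r$ norms. Constants $c,C$ never depend on $N$.

### 2.2 Stationary distribution

Let $\Phi(t,s)$ be the fundamental matrix of Eq. (5) with $I$ and $W'$ removed, and let $\mathbf 1=(1,\dots,1)^T$. Since $J>0$, the entries of $\Phi$ are nonnegative, and

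$$\Phi_{ii}(t,s)\ge M_i(t,s):=e^{-(\lambda+\hat J)(t-s)+W_i(t)-W_i(s)}.$$

For a nonnegative vector $a$, the process $e^{\gamma t}|\Phi(t,s)a|_1$ is a martingale with relative volatility at most one. Initial conditions are therefore forgotten, and the unique stationary solution is

$$x(t)=I\,m(t)+\int_{-\infty}^t\Phi(t,s)\,dW'(s),\qquad m(t)=\int_{-\infty}^t\Phi(t,s)\mathbf 1\,ds.$$

Given $W$, the vector $x=x(0)$ is Gaussian with covariance $\Sigma=\int_{-\infty}^0\Phi(0,s)\Phi(0,s)^Tds$. For a $W$-measurable vector $a$, put $S[a]=a^T\Sigma^{-1}(x-Im(0))$. Then $E[a\cdot\nabla f(x)]=E[f(x)S[a]]$, and

$$E[S[a]^2\mid W]=\min\left\{\int|h|_2^2\,ds:\ \int_{-\infty}^0\Phi(0,s)h(s)\,ds=a\right\}.\tag{7}$$

Write $m(0)=\sum_{k\ge0}m^k(0)$, where $m^k(t)=\int_{-k-1}^{-k}\Phi(t,s)\mathbf 1ds$. For $a=m^k(0)$ we may take $h=\mathbf 1$ on $[-k-1,-k]$. For $k\ge1$ we may instead take $h=m^k$ on $[-1,0]$. The geometric mean of the two bounds gives

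$$E\,S[m^k(0)]^2\le\sqrt N\,E\sup_{[-1,0]}|m^k|_1\le CN^{3/2}e^{-\gamma k}\qquad(k\ge1).\tag{8}$$

Thus $S[m(0)]\in L^2$, and

$$\partial_I\ln p(x)=E[S[m(0)]\mid x].\tag{9}$$

### 2.3 Lower bound and the extensive regime

Fix $r\le2$ with $1<r<\kappa$, and put $\mu=I/\gamma$. We claim that in the stationary state

$$\|\bar x-\mu\|_r\le CN^{1/r-1},\qquad\|x_i\|_r\le C.\tag{10}$$

Start all units from $\mu$ at a time $t_0<0$, and let $\Delta=\sup_{t_0\le t\le0}\|\bar x(t)-\mu\|_r$. We have

$$x_i(t)=M_i(t,t_0)x_i(t_0)+\int_{t_0}^tM_i(t,s)[u(s)ds+dW_i'(s)].\tag{11}$$

The factor $M_i(t,s)$ is independent of $u(s)$, and its $L^r$ norm decays exponentially because $r<\kappa$. Hence $\|x_i(t)\|_r\le C(1+\Delta)$. Applying the Burkholder–Davis–Gundy (BDG) inequality to Eq. (6) on unit intervals gives

$$\Delta\le CN^{-1}\sup_t\|\sigma(t)\|_r\le CN^{1/r-1}(1+\Delta),$$

where we used $\sigma^r\le\sum_i\sigma_i^r$. For large $N$, Eq. (10) follows on letting $t_0\to-\infty$.

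The average of the $m_i(0)$ is at least $N^{-1}\sum_i\int_{-1}^0M_i(0,s)ds$, which exceeds a positive constant with probability tending to one. For $f=\arctan[N^{1-1/r}(\bar x-\mu)]$, Eq. (10) therefore gives

$$E[f\,\partial_I\ln p]=E[m(0)\cdot\nabla f]\ge cN^{1-1/r}.$$

Since $f$ is bounded, $g_q^{(N)}\ge cN^{2-2/r}$. This proves both lower bounds of the Theorem.

If $q<5/3$, then $\kappa>2$. The argument for Eq. (10), with $I=1$ and no additive noise, gives $\|m_i\|_2\le C$. In Eq. (7) with $a=m(0)$, take $h(t)=\mathbf 1+\Phi(t,-1)m(-1)$ on $[-1,0]$. Since $0\le h\le\mathbf 1+m$, we obtain $g_q^{(N)}\le CN$. This proves (a).

### 2.4 Information gained in a short time

Put $Y_i(t)=\int_0^tdB_i/\sigma_i$ and $Y=\sum_iY_i$. By Girsanov's theorem, $Y(\tau)$ is the score for $I$ of the trajectory on $[0,\tau]$. The information in one transition from a fixed point $x$ is

$$G_\tau(x)=E_x\big[(E_x[Y(\tau)\mid x(\tau)])^2\big]\le N\tau.\tag{12}$$

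Conditioning on more observations increases the second moment. By the Markov property, $E_x[Y(k\tau)\mid x(\tau),\dots,x(k\tau)]$ is a sum of martingale differences, one for each transition. Hence

$$G_{k\tau}(x)\le\sum_{l=0}^{k-1}E_x\,G_\tau(x(l\tau)).\tag{13}$$

We use notation adapted from [15]. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$. We write $F\prec\Psi$ if $\|F\|_r\le C_{r,\epsilon}N^\epsilon\Psi$ for all finite $r$ and all $\epsilon>0$. For a process, this refers to its supremum on $[0,\tau]$. All such statements are uniform in the unit index and the admissible initial points. If $F/\Psi\prec N^C$ for some $C$, then $F\prec\Psi$ is equivalent to having $|F|\le N^\epsilon\Psi$ w.o.p. for every $\epsilon$.

Fix a small $\eta>0$, and put

$$\delta=1/\lceil N^\eta\rceil,\qquad U=1+|x(0)|_1/N,\qquad L=|x(0)|_\infty,\qquad e_i(t)=x_i(t)-Ex_i(t).$$

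For deterministic $x(0)$ and $t\le\tau\le\delta$,

$$|Ex_i(t)-x_i(0)|\le C\tau(|x_i(0)|+U),\qquad e_i\prec\sqrt\tau\,(1+|x_i(0)|+\tau U).\tag{14}$$

The first bound follows from the linear equation for the means. For the second, let $d_i=\|\sup|e_i|\|_r$, with average $\bar d$. The BDG inequality gives

$$d_i\le C\tau(d_i+\bar d)+C\sqrt\tau\,(1+|x_i(0)|+\tau U+d_i).$$

Averaging yields $\bar d\le C\sqrt\tau\,U$, and substituting back proves the claim.

**Proposition.** *Suppose that $R\ge1$, $R^2/12\le U\le R^2\le9N$ and $L\ge R$. Then, for $\tau=\delta/R$ and every $\epsilon>0$,*

$$G_\tau(x(0))\le C_\epsilon N^\epsilon\Psi^2,\qquad\Psi=\frac N{L\sqrt\tau}+R\sqrt\tau.\tag{15}$$

*Proof.* Label the units so that $|x_1(0)|=L$. Put $X_i=|x_i(0)|+R$, so that $\sum_iX_i\le2NR^2$. Since $\tau U\le\delta R$, Eq. (14) shows that w.o.p. every $x_i$ moves by at most $X_i/8$. Considering separately $|x_i(0)|\ge R$ and $|x_i(0)|<R$, we obtain

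$$e_i\prec\sqrt\tau X_i,\quad\sigma_i\prec X_i,\quad\sigma_i^{-1}\prec R/X_i,\quad u_1/\sigma_1\prec1.\tag{16}$$

The last bound uses $R^2\le12(1+L)$. Also, $\sigma_1(t)/\sigma_1(0)$ and $\sigma(t)^2/\sigma(0)^2$ lie in $[1/2,2]$ w.o.p.

Let $f$ be bounded with bounded derivatives of all orders, and abbreviate $f(x(\tau))$ to $f$. We shall estimate $E[fY(\tau)]$.

**(1) Splitting the input.** For a continuous function $b$, define iterated integrals indexed by binary words $w$:

$$H_\emptyset=1,\qquad H_{w0}(s)=\int_0^sH_w,\qquad H_{w1}(s)=\int_0^sbH_w.$$

Let $\mathcal V_n[b]$ be the span of those with $|w|\le n$. Integration by parts gives $\mathcal V_n\mathcal V_{n'}\subset\mathcal V_{n+n'}$. Consequently, if $v$ is a polynomial of degree $d$ plus a multiple of $b$, then

$$\mathcal V_n[v]\subset\mathcal V_{n(d+1)}[b].\tag{17}$$

Let $\pi_i(t)$ be the Taylor polynomial of $Ex_i(t)$ of a fixed degree $d>3/\eta$. The derivatives of $Ex_i$ are $O(N^2)$, so the remainder has derivative at most $1/N$ on $[0,\tau]$. With $s=t/\tau$, we choose

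$$b(s)=\frac1{\sigma(0)\sqrt\tau}\sum_l[x_l(t)-\pi_l(t)].\tag{18}$$

By Eq. (6), w.o.p. this is a Brownian motion run at a speed in $[1/2,2]$, plus a function with bounded Lipschitz constant. Lemma B in Appendix B therefore applies.

Let $H=(H_w)_{|w|\le n}$, where $n$ depends only on $\eta$ and is fixed in step (4). Put

$$\omega=s(1-s)\frac{\sigma_1(t)}{\sigma_1(0)},\qquad\Gamma=\int_0^1\omega HH^Tds,\qquad\zeta=\chi(N\det\Gamma)\,\Gamma^{-1}\int_0^1H\,ds.$$

Here $\chi$ is smooth, equal to $0$ below $1$ and to $1$ above $2$. This cutoff gives polynomial bounds in $N$ on the moments of $\zeta$ and its derivatives. By Lemma B, $\Gamma\ge N^{-\epsilon}$ w.o.p. for every $\epsilon$. Hence $\zeta\prec1$, and w.o.p.

$$\psi:=1-\omega\,\zeta\cdot H\quad\text{is orthogonal to }\mathcal V_n[b]\text{ in }L^2(0,1).\tag{19}$$

The coefficients $\zeta_w$ depend on the whole trajectory. **Stochastic integrals are always defined by taking these coefficients outside**, so that only adapted integrands occur. In this sense,

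$$Y(\tau)=\sum_w\zeta_w\int_0^\tau\omega H_w\,dY+\int_0^\tau\psi\,dY.\tag{20}$$

**(2) The largest unit imitates the first part.** In the variables $z_i=\operatorname{arsinh}x_i$, Eq. (5) reads $dz_i=dB_i+F_i\,dt$ with $F_i=[u_i-(\lambda+J)x_i]/\sigma_i$. Fix $w$, and define an adapted shift $h$ of $B$ by

$$\theta=\frac{s(1-s)H_w}{j\sigma_1(0)},\qquad\dot h_1=\dot\theta-\theta\,\partial_{z_1}F_1,\qquad\dot h_l=-\frac{\omega H_w}{\sigma_l}\quad(l\ne1).$$

Dots denote $d/dt$. The linearized equation shows that the Malliavin derivative along $h$ satisfies $D_hz_1=\theta$ and $D_hz_l=0$ for $l\ne1$. Since $\theta(\tau)=0$, we have $D_hf=0$.

Apply the identity $E[D_hF]=E[F\sum_l\int\dot h_l\,dB_l]$ [10,11] to $F=f\zeta_w$. This gives

$$E\left[f\zeta_w\int\omega H_w\,dY\right]=E\left[f\left(\zeta_w\int\dot h_1dB_1+\zeta_w\int\omega H_w\,dY_1-D_h\zeta_w\right)\right].$$

By Eq. (16), $\partial_{z_1}F_1\prec1$, so $\dot h_1\prec N/(L\tau)$. Moreover, $D_hb\prec N/(L\sqrt\tau)$ and $D_h\omega\prec N/L$, so $D_h\zeta_w\prec N/(L\sqrt\tau)$. The middle term is $\prec\sqrt\tau$. Thus the first part of Eq. (20) contributes at most $CN^\epsilon\Psi\|f\|_2$ to $|E[fY(\tau)]|$.

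**(3) Feedback through the mean.** Define

$$Kg(t)=\hat J\int_0^te^{-(\gamma+\hat J)(t-t')}g(t')dt',$$

for which

$$(1-K)^{-1}g(t)=g(t)+\hat J\int_0^te^{-\gamma(t-t')}g(t')dt'.\tag{21}$$

Put $\varphi=(1-K)^{-1}\psi$ and

$$Z_i(t)=\int_0^t\varphi\,dY_i\prec\frac{R\sqrt\tau}{X_i},\qquad Q_i(t)=j\int_0^te_i\,d(Y-Y_i)\prec\frac{\tau X_i}{\sqrt N}.\tag{22}$$

We claim that

$$\int_0^\tau\psi\,dY-\sum_iZ_i(\tau)[1-Q_i(\tau)]\prec\sqrt\tau.\tag{23}$$

The left side is linear in $\varphi$, and $\zeta\prec1$. It therefore suffices to treat an adapted $\varphi\prec1$. For $\Pi=j\sum_iZ_ie_i$, Itô's formula gives

$$d\Pi=\Big[\hat J\varphi-(\gamma+\hat J)\Pi+j^2\sum_iZ_i\sum_le_l\Big]dt+j\sum_i\Big(Z_i\sigma_i+\frac{e_i\varphi}{\sigma_i}\Big)dB_i.$$

Here $\sum_iZ_i\prec\sqrt{N\tau}$ and $\sum_le_l\prec NR^2\sqrt\tau$. Each bracket in the last sum is $\prec R\sqrt\tau$. Since $R\tau\le1$, it follows that $\Pi-K\varphi\prec N^{-1/2}$.

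The martingales $Z_i$ and $Q_i$ are orthogonal, so

$$\sum_iZ_i(\tau)Q_i(\tau)=\int\Pi\,dY+\sum_i\int(Q_i\varphi-jZ_ie_i)\frac{dB_i}{\sigma_i}.$$

By Eqs. (16) and (22), the coefficient of each $dB_i$ in the last sum is $\prec N^{-1/2}$. Hence the right side differs from $\int K\varphi\,dY$ by a term $\prec\sqrt\tau$. This proves Eq. (23).

**(4) Removing the influence of one unit.** Put

$$r_i=\frac{X_i}{\delta L}+\frac{X_i^2}{R^2N},\qquad\Psi_i=\frac{R\sqrt\tau}{X_i}\,r_i=\frac1{L\sqrt\tau}+\frac{X_i\sqrt\tau}{RN}.$$

Then $\sum_i\Psi_i\le2\Psi$, $Q_i\prec\delta\sqrt{r_i}$ and $\langle Q_i\rangle\prec\delta^2r_i$. We show that, at time $\tau$,

$$|E[fZ_i(1-Q_i)]|\le CN^\epsilon\Psi_i\|f\|_2+CN^{-4}\|f\|_\infty.\tag{24}$$

If $r_i\ge1$, this follows at once from Eq. (22). Suppose that $r_i<1$, so that $X_i<\delta L$ and $i\ne1$.

Let $b^{(i)}$ be Eq. (18) without the term $l=i$. Construct $\Gamma^{(i)},\zeta^{(i)},\psi^{(i)},\varphi^{(i)}$ from it as before. These depend only on the trajectories of the units other than $i$.

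We have $b-b^{(i)}\prec X_i/L<\delta$. Thus $\Gamma^{(i)}\ge N^{-\epsilon}$ w.o.p., Eq. (19) holds w.o.p. for $\psi^{(i)}$ and $b^{(i)}$, and $\zeta-\zeta^{(i)}\prec X_i/L$. In particular, $Z_i'=\int\varphi^{(i)}dY_i$ satisfies $Z_i-Z_i'\prec\Psi_i$.

Let $P^{(i)}$ be the law of the system in which $x_i(t)$ is replaced by the deterministic function $Ex_i(t)$ in the drifts of all other units. Neither system explodes, so Girsanov's theorem gives

$$\frac{dP^{(i)}}{dP}=\mathcal E_i=\exp\big(-Q_i-\tfrac12\langle Q_i\rangle\big).$$

The event $\Omega_i=\{\sup(|Q_i|+\langle Q_i\rangle)<1\}$ holds w.o.p. The density process is at most $e$ until this inequality first fails. Hence every event that holds w.o.p. under $P$ also does so under $P^{(i)}$.

On $\Omega_i$ we have $\mathcal E_i=1-Q_i+O(Q_i^2+\langle Q_i\rangle)$, so

$$Z_i(1-Q_i)-Z_i'\mathcal E_i1_{\Omega_i}\prec\Psi_i.$$

The moments of $Z_i'$ under $P^{(i)}$ are polynomially bounded. It remains only to show that $|E^{(i)}[fZ_i']|\le CN^{-4}\|f\|_\infty$.

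Under $P^{(i)}$ the other units are independent of $B_i$. Condition on their trajectories. Then $x_i$ is a single unit in the given field $u_i$, and $\varphi^{(i)}$ is deterministic. By Lemma A in Appendix A, the conditional expectation of $fZ_i'$ is

$$\int_0^\tau\varphi^{(i)}\varrho\,dt=\int_0^\tau\psi^{(i)}(t)\left[\varrho(t)+\hat J\int_t^\tau e^{-\gamma(t'-t)}\varrho(t')dt'\right]dt.\tag{25}$$

Here $|\varrho|\le C\tau^{-1/2}\|f\|_\infty$, and $\varrho$ is uniformly within $CN^{-5}\|f\|_\infty$ of $\mathcal V_{n_1}[u_i]$ for some $n_1=n_1(\eta)$.

The field $u_i$ is a polynomial of degree at most $d$ plus a multiple of $b^{(i)}$. Use Eq. (17), and replace the exponential in Eq. (25) by a Taylor polynomial of sufficiently high fixed degree. The square bracket is then within $CN^{-5}\|f\|_\infty$ of $\mathcal V_n[b^{(i)}]$ for some $n=n(\eta)$. This fixes $n$.

Now w.o.p. $\psi^{(i)}$ is orthogonal to that space and is bounded by $N$. The exceptional event is negligible by the polynomial moment bounds. This proves Eq. (24).

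**(5) End of the proof.** Steps (2)–(4) give

$$|E[fY(\tau)]|\le CN^\epsilon\Psi\|f\|_2+CN^{-3}\|f\|_\infty.$$

By approximation this holds for all bounded measurable $f$. Take $f=S1_{\{|S|\le N\}}$, where $S=E[Y(\tau)\mid x(\tau)]$. Then $\|f\|_2^2\le CN^\epsilon\Psi\|f\|_2+CN^{-2}$. The truncation error is negligible because $S\prec\sqrt N$. Since $\Psi^2\ge\delta$, Eq. (15) follows. ∎

### 2.5 Upper bound in the stationary state

We first show that whenever $L\ge40$,

$$G_\delta(x(0))\le C_\epsilon N^\epsilon\,U\left(\frac{N^2}{\delta L^2}+\delta\right).\tag{26}$$

For $U>N$ this follows from Eq. (12). Otherwise take $R=\lceil2\sqrt U\rceil$ and divide $[0,\delta]$ into $R$ equal intervals. By Eq. (14), w.o.p. every unit moves by at most $(|x_i(0)|+U)/8$ during $[0,\delta]$. The value of $U$ then changes by at most $U/4$, and

$$|x(t)|_\infty\ge L/2\ge3\sqrt{1+L}\ge R.$$

The Proposition thus applies w.o.p. at the start of each interval. Equation (13), with Eq. (12) on the exceptional event, gives Eq. (26).

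Choose an integer $T=O(\ln N)$ so large that $\sum_{k\ge T}\|S[m^k(0)]\|_2\le1$, which is possible by Eq. (8). The terms with $k<T$ describe a change of input during $[-T,0]$ only. By Girsanov's theorem, their contribution to Eq. (9) is $E[Y(0)-Y(-T)\mid x(0)]$. Stationarity and Eq. (13) yield

$$g_q^{(N)}/q\le2+2T\delta^{-1}E\,G_\delta(x).$$

We have $EU\le C$ by Eq. (10), and $L\ge N^{1/\kappa-\eta}$ w.o.p. by Lemma C in Appendix C. Equations (12) and (26) therefore give

$$g_q^{(N)}\le CN^{2-2/\kappa+4\eta+\epsilon}\ln N.$$

Since $\eta$ and $\epsilon$ are arbitrarily small, the Theorem is proved. ∎

## 3. Discussion

### 3.1 Estimation of the input

**Corollary.** *Assume (3) and $5/3\le q<2$, with all parameters except $I$ known. On any bounded interval of inputs of positive length, the minimax mean absolute error for estimating $I$ from one stationary snapshot is $N^{-\nu/2+o(1)}$. The estimator $(\lambda-\alpha^2/2)\bar x$ attains this exponent.*

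*Proof.* The upper bound is Eq. (10). For the lower bound, we use

$$\|\sqrt{p_I}-\sqrt{p_{I'}}\|_2\le\tfrac12|I-I'|\sup(g_q^{(N)}/q)^{1/2}.$$

If $|I-I'|=N^{-\nu/2-\epsilon}$, the total variation distance between the two laws tends to zero. Every estimator then has mean absolute error at least $|I-I'|/4$ at one of the two inputs. ∎

For example, $\lambda=1$, $J=0.5$ and $\alpha^2=1.8$ give $q=7/4$ and $\nu=4/5$. The best error is then $N^{-2/5+o(1)}$.

### 3.2 Roles of the coupling and of the observation

For $J=0$ the units are independent, and $g_q^{(N)}=Ng_q^{(1)}$ however heavy the tails are. In contrast, if $\alpha^2/2<\lambda<\alpha^2$, every sufficiently small $J>0$ gives $\nu<1$. As $J\downarrow0$, the exponent tends to $2-\alpha^2/\lambda$, so it is discontinuous at $J=0$.

The type of observation also matters. Given the initial state, a continuous record of unit length carries the average information $EY(1)^2=NE\sigma_1^{-2}$. This is of order $N$ by Eq. (10). The loss of extensivity in a snapshot therefore comes from the unobserved history.

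## 4. Conclusion

For the coupled linear Langevin model under assumption (3), we have shown the following.

(i) The stationary Fisher entropy for the input is of order $N$ for $q<5/3$, as the mean-field approximation predicts.

(ii) For $5/3<q<2$ it grows with the smaller exponent $4(2-q)/(3-q)$, although all noises are independent.

(iii) In the latter range no estimator based on a snapshot improves on the error exponent of the rescaled ensemble average.

We have not determined the factor $N^{o(1)}$, so extensivity at exactly $q=5/3$ remains undecided. Negative couplings, the case $\beta=0$, and the version of the Fisher entropy for a shift of $x$, which is also used in [5], are not covered.

## Appendix A: Response of a single unit

Consider $dx=(v(t)-ax)dt+x\,dW+dW'$ on $[0,\tau]$, where $\tau\le1$, $v$ is continuous, and $v$ and $x(0)$ are deterministic. Define $Y$ as in Sec. 2.4, and put

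$$V(t)=x(0)+\int_0^tv,\qquad\ell^2=\int_0^\tau(1+V^2)dt.$$

**Lemma A.** *The density of $x(\tau)$ is at most $C/\ell$. For $f\in C_b^\infty$ there is a function $\varrho$, with $|\varrho|\le C\|f\|_\infty/\ell$, such that*

$$E\Big[f(x(\tau))\int_0^\tau\varphi\,dY\Big]=\int_0^\tau\varphi\varrho\,dt$$

*for all deterministic $\varphi\in L^2$. For every $k$ there is $n_1=n_1(k)$ such that $\varrho$ is uniformly within $C_k\tau^k\|f\|_\infty$ of $\mathcal V_{n_1}[v]$. The constants are independent of $v,x(0),\tau$, and uniform for bounded $a$.*

*Proof.* Let $y=(x-V)/\ell$. By the BDG and Gronwall inequalities, $\sup|y|$ has bounded moments. Put $\hat\ell^2=\int_0^\tau(1+x^2)dt$, so that $|\hat\ell/\ell-1|\le\sup|y|$.

If $\hat\ell\le\epsilon\ell$ with $\epsilon$ small, the martingale part of $y$ must reach $1/2$ in absolute value while its bracket is at most $\epsilon^2$. This has probability at most $2e^{-1/(8\epsilon^2)}$. Hence all positive and negative moments of $\hat\ell/\ell$ are bounded.

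Let $M(t,s)=e^{-(a+1/2)(t-s)+W(t)-W(s)}$. The Malliavin derivatives of $x(t)$ with respect to $W$ and $W'$ at time $s\le t$ are $M(t,s)x(s)$ and $M(t,s)$. Each higher derivative is either zero or the first derivative at its earliest time argument. Therefore all Sobolev norms of $y(t)$ are bounded, as are those of $M(\tau,t)$. Also $\|Dy(\tau)\|\ge(\hat\ell/\ell)\inf M$, which has bounded negative moments.

We use [11, Proposition 2.1.4]: bounds on all Sobolev norms of $F$ and $G$, and on all moments of $\|DF\|^{-1}$, imply $|E[G\phi^{(l)}(F)]|\le C_l\|\phi\|_\infty$. For $f_t(y)=E[f(x(\tau))\mid y(t)=y]$, take $F=y(\tau)$ and $G=y(t)^kM(\tau,t)^l$. This gives

$$|E[y(t)^kf_t^{(l)}(y(t))]|\le C_{k,l}\|f\|_\infty.\tag{A1}$$

The case $k=0$, $l=1$, $t=\tau$ proves the density bound. Itô's formula for $f_t(y(t))$ gives the stated identity with $\varrho(t)=E[f_t'(y(t))]/\ell$.

The generator of $y$ is $a_0(t)A_0+a_1(t)A_1+a_2(t)A_2$, where

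$$A_0=\tfrac12\partial^2,\quad A_1=y\partial^2-a\partial,\quad A_2=\tfrac12y^2\partial^2-ay\partial,$$

$$a_0=(1+V^2)/\ell^2,\quad a_1=V/\ell,\quad a_2=1.$$

Note that $\int_0^\tau|a_k|\le\tau^{k/2}$. For a differential operator $\mathcal D$ with polynomial coefficients, put $\langle\mathcal D\rangle_t=E[(\mathcal Df_t)(y(t))]$. The backward equation gives

$$\frac d{dt}\langle\mathcal D\rangle_t=\sum_{k=0}^2a_k(t)\langle[A_k,\mathcal D]\rangle_t.$$

Integrate this identity $r$ times, starting from $\mathcal D=\partial$. The terms evaluated at time zero are constants times iterated integrals of the $a_k$. They lie in $\mathcal V_{n_1}[v]$, with $n_1$ depending only on $r$.

Commutation with $A_k$ takes coefficients of degree $d$ to coefficients of degree at most $d+k-1$. A nonzero term of the remainder, with indices $k_1,\dots,k_r$, thus has $\sum k_i\ge r$. By Eq. (A1), its contribution to $\varrho$ is at most

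$$C\ell^{-1}\tau^{r/2}\|f\|_\infty\le C\tau^{(r-1)/2}\|f\|_\infty.$$

Taking $r$ large proves the lemma. ∎

## Appendix B: Independence of the iterated integrals

The following argument is a simple instance of the method of [14].

**Lemma B.** *Suppose that, w.o.p., $b(0)=0$ and $b$ is a Brownian motion run at a speed in $[1/2,2]$ plus a $C$-Lipschitz function. Then for all $n$ and $\epsilon>0$, w.o.p.,*

$$\int_0^1s(1-s)\Big(\sum_{|w|\le n}a_wH_w\Big)^2ds\ge N^{-\epsilon}|a|_2^2\quad\text{for all }a.$$

*Proof.* Gaussian tail and small-ball estimates give two properties w.o.p., for each fixed $\epsilon'>0$. The $C^{1/3}$ norm of $b$ is at most $N^{\epsilon'}$. On every interval of length $h=N^{-\epsilon'}$, its oscillation is at least $h^{2/3}$. Below, $\Theta$ denotes factors bounded w.o.p. by every positive power of $N$.

Let $F=\sum a_wH_w$ with $|a|_\infty=1$. We show by induction on $n$ that, for every $\epsilon$, w.o.p. all such $F$ satisfy $\sup|F|\ge\rho:=N^{-\epsilon}$. The case $n=0$ is trivial.

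Suppose that $\sup|F|<\rho$. Write $F'=F_0+bF_1$, where $F_k=\sum_wa_{wk}H_w$. The $F_k$ are $\Theta$-Lipschitz, and the $C^{1/3}$ norm of $F'$ is at most $\Theta$. Difference quotients with step $\rho^{3/4}$ give $\sup|F'|\le\Theta\rho^{1/4}$.

Take $h=\rho^{1/4}$. For each $s$ there is $s'$ within distance $h$ with $|b(s)-b(s')|\ge h^{2/3}/2$, and

$$F'(s)-F'(s')=F_1(s)[b(s)-b(s')]+O(\Theta h).$$

Thus $F_1$, and then $F_0$, is bounded by $\Theta\rho^{1/12}$. But $|a_\emptyset|=|F(0)|<1$, so one of $F_0,F_1$ has a coefficient of modulus one. This contradicts the induction hypothesis with $\epsilon/13$.

Finally, $F$ is $\Theta$-Lipschitz, so $\int s(1-s)F^2\ge\rho^4/\Theta$. ∎

## Appendix C: Size of the largest unit

**Lemma C.** *Under (3), for each $\eta\in(0,1)$, the stationary state satisfies $|x|_\infty\ge N^{1/\kappa-\eta}$ w.o.p.*

*Proof.* Put $\Lambda=\kappa/2$ and $T=(1-\eta)\ln N/(2\Lambda^2)$, so that $e^{\Lambda T}=N^{(1-\eta)/\kappa}$. Fix a small $\epsilon>0$. For $v\in C[0,T]$ define

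$$\tilde v(t)=e^{\Lambda(T-t)}v(t),\qquad\|v\|_*=\max(e^{\Lambda T},\sup|\tilde v|).$$

Let $\mathcal C_A$ consist of those $v$ with $A\le\|v\|_*\le2A$ for which $\tilde v$ has $1/3$-Hölder constant at most $AN^{3\epsilon}$.

**(1) The field $u$ lies in one of these classes.** Divide $[0,T]$ into intervals of length $h\asymp N^{-\epsilon}$. On each of them, w.o.p., $\sigma$ stays within a factor two of its starting value $\sigma_0$. Also w.o.p., the martingale part of $u$ has oscillation at least $j\sigma_0h$ and Hölder constant at most $j\sigma_0N^\epsilon$.

By Eq. (6), the oscillation bound implies $j\sigma_0h\le C(1+\sup|u|)$, with the supremum taken on that interval. The Hölder constant of $u$ there is thus at most $CN^{2\epsilon}(1+\sup|u|)$. Together with Eq. (10), this shows that w.o.p. $u\in\mathcal C_A$ for some dyadic $A\in[1,2^N]$.

**(2) A fixed field produces a large unit.** Condition on $x(0)$ and fix $v\in\mathcal C_A$. Let $x_i^v$ solve Eq. (11) from time zero with $v$ in place of $u$. These processes are independent.

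There is an interval $[t_0,t_1]$ of length $N^{-10\epsilon}$ on which the quantity $\ell$ of Lemma A satisfies

$$\ell\ge\ell_0:=cAN^{-15\epsilon}e^{-\Lambda(T-t_1)}$$

for every starting value. If $\|v\|_*=e^{\Lambda T}$, take $t_0=0$. Otherwise take an interval containing a maximum point of $|\tilde v|$, on which $\tilde v$ has one sign and $|\tilde v|\ge A/2$. By Lemma A, the density of $x_i^v(t_1)$ is at most $C/\ell_0$.

Consider the event

$$|W_i(T)-W_i(t)-2\Lambda(T-t)|\le\epsilon\ln N\quad\text{for all }t\in[t_1,T].$$

By the Cameron–Martin formula, its probability is at least $\frac12N^{-1+\eta-\kappa\epsilon}$. Fix the noise after $t_1$ in this event. Then $x_i^v(T)$ is an affine function of $x_i^v(t_1)$ with slope at least $\frac12N^{-\epsilon}e^{\Lambda(T-t_1)}$. Moreover, $\sup_{t\le t_1}M_i(t_1,t)\le N^\epsilon$ with probability tending to one. So, with conditional probability at least $1/2$,

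$$|x_i^v(T)|\ge cAN^{-16\epsilon},\qquad M_i(T,t)\le N^{2\epsilon}e^{\Lambda(T-t)}\quad(0\le t\le T).\tag{C1}$$

Some unit therefore satisfies Eq. (C1), except with probability $\exp(-N^{\eta-\kappa\epsilon}/4)$.

**(3) Passing to the actual field.** Discretizing times and values gives a subset of $\mathcal C_A$ with at most $\exp(N^{67\epsilon})$ elements that approximates every member to accuracy $AN^{-19\epsilon}$ in the distance $\sup|\tilde v-\tilde v'|$. For small $\epsilon$, a union bound shows that the conclusion of step (2) holds w.o.p. for all these fields and all the dyadic $A$ at once.

Choose such a $v$ approximating $u$, and a unit satisfying Eq. (C1). By Eq. (11), $|x_i(T)-x_i^v(T)|\le TAN^{-17\epsilon}$. Hence $|x_i(T)|\ge cN^{(1-\eta)/\kappa-16\epsilon}$. Since $\kappa>1$, this exceeds $N^{1/\kappa-\eta}$ for small $\epsilon$ and large $N$. ∎

## References

[1] L. F. Abbott and P. Dayan, Neural Comput. **11**, 91 (1999).

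[2] R. Moreno-Bote, J. Beck, I. Kanitscheider, X. Pitkow, P. Latham, and A. Pouget, Nat. Neurosci. **17**, 1410 (2014).

[3] C. Tsallis, J. Stat. Phys. **52**, 479 (1988).

[4] H. Sakaguchi, J. Phys. Soc. Jpn. **70**, 3247 (2001); C. Anteneodo and C. Tsallis, J. Math. Phys. **44**, 5194 (2003).

[5] H. Hasegawa, *Stationary and dynamical properties of information entropies in nonextensive systems*, arXiv:0711.3923.

[6] H. Hasegawa, arXiv:0803.1676; arXiv:0807.0642; arXiv:0902.1787.

[7] L. Della Maestra and M. Hoffmann, arXiv:2205.05932.

[8] C. Amorino, A. Heidari, V. Pilipauskaitė, and M. Podolskij, arXiv:2208.11965.

[9] A. Heidari and M. Podolskij, arXiv:2511.13366.

[10] J.-M. Bismut, Z. Wahrsch. Verw. Gebiete **56**, 469 (1981).

[11] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. (Springer, Berlin, 2006).

[12] M. Mézard, G. Parisi, and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, Singapore, 1987).

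[13] M. Fliess, Bull. Soc. Math. France **109**, 3 (1981).

[14] J. Norris, Lecture Notes in Math. **1204**, 101 (1986); M. Hairer and N. S. Pillai, Ann. Probab. **41**, 2544 (2013).

[15] L. Erdős, A. Knowles, and H.-T. Yau, Ann. Henri Poincaré **14**, 1837 (2013).
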